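\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\GO}{{\cal O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\C}{{\cal C}}
\newcommand{\BR}{\underline{\mathrm{R}}}

\title{Lower bounds for computing the Kalman form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
For a single-input system of order $n$ with a reachable space of dimension $r$,
the Kalman form can be obtained in $\GO(rn^2)$ or in $\GO(n^\omega)$ operations.
We ask whether fast matrix multiplication gives anything in between. Every
algebraic algorithm needs $\Omega(n^\omega)$ operations in the worst case. Our
main result concerns the algorithms of width $\GO(nr)$, in which the input
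vector acts on the computation through $\GO(nr)$ scalars. They need
$\Omega(n^2\min(r,n^\theta))$ operations, where $\theta=3(\omega-2)/(\omega+3)$
and $r$ is at most a small constant times $n$. In this class the plain Krylov
iteration is thus optimal for $r\le n^\theta$, and a rank-sensitive cost
$\GO(n^2r^{\omega-2})$ is impossible unless $\omega=2$. We also show that
non-commutative division-free programs of formal degree $k$ need
$\min(kn^2,n^\omega/2)$ products to compute $A^kb$.
\end{abstract}

\section{Introduction}

This report examines how far the two algorithms of Pernet, Rondepierre and
Villard \cite{PRV} for the Kalman form can be improved. Our lower bounds already
hold for one input. So let $A$ be an $n\times n$ matrix, $b$ a vector, and $r$
the dimension of the reachable space $\text{Span}(b,Ab,A^2b,\dots)$.

The first algorithm of \cite{PRV} follows Keller-Gehrig \cite{KG} and costs
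$\GO(n^\omega\log n)$. Neiger, Pernet and Villard \cite{NPV} have since obtained
the Krylov basis of one vector in $\GO(n^\omega)$. The second algorithm,
\texttt{Kalman-LUK}, stops after at most $2r$ matrix-vector products and costs
$\GO(rn^2)$. We know of no better bound than the minimum of these two.

One could expect a better one. Gaussian elimination on a matrix of rank $r$
costs $\GO(n^2r^{\omega-2})$ \cite{JPS}, and for $r\le n^{0.17}$ the products of
$A$ by $r$ vectors given in advance cost $n^{2+o(1)}$ in total \cite{Cop}. In a
Krylov iteration, however, each vector depends on the previous one. The question
is whether an algorithm that sees the entries of $A$ can break this dependency
for less than the price of a matrix product. We prove three bounds.

\begin{itemize}
\item Without any restriction on the algebraic algorithm, and for
$5\le r\le n/72$, the cost is at least a constant times the border rank of an
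$n\times n$ by $n\times r$ product. In the worst case it is $\Omega(n^\omega)$
(theorem \ref{th:any}).
\item An algorithm of \emph{width} $\mu nr\le n^2/144$ costs
$\Omega(n^2\min(r,n^\theta/\sqrt\mu))$, with $\theta=3(\omega-2)/(\omega+3)$
(theorem \ref{th:main}). The width counts the scalars through which $b$ acts on
the computation. Commutativity, divisions, tests and any computation on $A$
alone are allowed. Both algorithms of \cite{PRV} compute their basis with
$\mu\le2$.
\item A non-commutative division-free program of formal degree $k$ needs
$\min(kn^2,n^\omega/2)$ products to compute $A^kb$ (theorem \ref{th:ring}). For
$k\le n^{\omega-2}/2$ it cannot save a single product over the plain iteration.
\end{itemize}

The three bounds hold whatever the value of $\omega$, and the last two are
superquadratic only if $\omega>2$. Recent preprints claim that $\omega=9/4$ over
$\mathbb C$ (see \cite[\S6]{Chen}). We do not use this claim, which would give
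$\theta=1/7$.

The first bound is of the same kind as those of Baur and Strassen \cite{BS} for
the determinant and of B\"urgisser, Karpinski and Lickteig \cite{BKL} for kernel
bases. The other two can exceed the cost of $r$ independent matrix-vector
products by a power of $n$. To our knowledge, the optimality of Krylov
iterations had only been proved for algorithms that access $A$ through
matrix-vector products. For that model we refer to Derezi\'nski, Epperly and
Meyer \cite{DEM}, who also show that its bounds can fail once the entries are
available.

Several of our tools are borrowed. The second derivatives of a program yield a
tensor of small rank, as in Strassen \cite{Str}. Derivations are used on a
subvariety of the inputs in \cite{BKL}. Cutting a computation into phases is
the method of Hong and Kung \cite{HK}. Borel's fixed point theorem is applied
to border rank by Landsberg and Micha{\l}ek \cite{LM}.

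Section \ref{sec:width} defines the programs and their width. In section
\ref{sec:hidden} we show how to find a matrix product inside a program that
obtains many iterates at once. Section \ref{sec:main} contains the main result.
In section \ref{sec:algos} we return to the algorithms of \cite{PRV}, bound their
width, and give the exact count for non-commutative programs.

The base field $\K$ is infinite, of any characteristic. In lower bounds, $\omega$
is the infimum of the feasible exponents for matrix multiplication over $\K$; in
the upper bounds quoted above it is any feasible exponent larger than $2$. We
write $\BR\langle a,b,c\rangle$ for the border rank of the $a\times b$ by
$b\times c$ product. Over an algebraically closed field, the tensors of border
rank at most $\rho$ form the Zariski closure of those of rank at most $\rho$.
Bini's theorem, with the invariance of $\omega$ under field extension
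\cite[Ch.~15 and 20]{BCS}, gives over every extension of $\K$
\begin{equation}\label{eq:bini}
\BR\langle a,b,c\rangle\ge(abc)^{\omega/3}.
\end{equation}

\section{The width of a program}\label{sec:width}

The first $r$ columns of a transformation to Kalman form are a basis of the
reachable space. We bound the cost of producing any such basis, even when $r$ is
known in advance.

We first describe the generic system. Let $P$ be an $n\times n$ matrix of
indeterminates, with columns $P_j$, and let $\lambda_1,\dots,\lambda_n$ be further
indeterminates. Set $\F=\K(P,\lambda)$ and
$A=P\,\text{diag}(\lambda)P^{-1}$. For $1\le l\le n/r$, let
$I_l=\{(l-1)r+1,\dots,lr\}$ and
$$
b_l=\sum_{j\in I_l}P_j,\qquad x_{l,c}=A^cb_l,\qquad
V_l=\text{Span}(P_j:j\in I_l).
$$
By the Vandermonde determinant, $x_{l,0},\dots,x_{l,r-1}$ is a basis of $V_l$,
which is the reachable space of $(A,b_l)$. Permuting the pairs $(P_j,\lambda_j)$
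gives $\K$-automorphisms of $\F$ that fix $A$ and permute the $b_l$ arbitrarily.

\begin{defi}
A program of length $s$ is a sequence of rational functions $g_1,\dots,g_s$ of
the $n^2+n$ inputs. A value available at time $t$ is a $\K$-linear combination
of $1$, the inputs, and the $g_e$ with $e\le t$. Each $g_e$ is $u_ev_e$ or
$u_e/v_e$, where the operands $u_e$ and $v_e$ are values available at time $e-1$.

It is an $(n,r)$-program if no divisor vanishes at $(A,b_1)$, and if $nr$ of its
values, the outputs, form at $(A,b_1)$ a matrix whose columns are a basis of
$V_1$.
\end{defi}

Linear operations are thus free. By symmetry, an $(n,r)$-program also gives a
basis of $V_l$ at each $(A,b_l)$. Algorithms with tests reduce to this case.

\begin{prop}\label{pr:tree}
Consider a finite computation tree with field operations and tests (zero tests,
or sign tests if $\K$ is ordered). If it computes a Kalman form of every system
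over $\K$ of order $n$, with one input and reachable dimension $r$, then one of
its paths is an $(n,r)$-program.
\end{prop}

\begin{proof}
The points $(P,\lambda)$ over $\K$ with $P$ invertible and distinct $\lambda_j$
give such systems, and are Zariski dense. So some path is followed by a dense set
of them. Its divisors are nonzero at these points, hence nonzero in $\F$. Let $T$
be the first $r$ columns of the transformation it returns. The last $n-r$ rows of
$P^{-1}T$ vanish on a dense set, hence in $\F$. The first $r$ rows have a
determinant that is nonzero on this set, hence in $\F$.
\end{proof}

\begin{defi}\label{def:width}
An $(n,r)$-program has width $D$ if one can mark a list of $D$ values, starting
with the $nr$ outputs, so that every operand of every $g_e$ can be written
$$
\varphi(a,z_1,\dots,z_k).
$$
Here $a$ is a rational function of the entries of the matrix alone, the $z_i$
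are marked values available at time $e-1$, and $\varphi$ is a rational function
over $\K$, defined at the point that $(a,z_1,\dots,z_k)$ takes on $(A,b_1)$.
\end{defi}

The functions $a$ and $\varphi$ may change with the operand, and their cost is
not counted. A computation on the matrix alone needs no mark. A product of any
matrix function by a block of marked vectors needs no new mark, whichever
bilinear algorithm performs it. The same is true of an elimination on marked
vectors, or of an operand $a_{ij}-y_iz_j$ with $y$ and $z$ marked. Note that the
marks are counted over the whole run: the width is not a bound on the memory.

\section{The matrix product hidden in a program}\label{sec:hidden}

The idea is as follows. Suppose that some computed values determine the iterate
$Ax$, while the values computed slightly earlier do not yet determine $x$. We can
then perturb $A$ so that $x$ moves by $\delta$ and the earlier values stay fixed.
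Under a second perturbation $E$ of $A$, the mixed derivative of $Ax$ is $E\delta$.
If this happens for many vectors, the second derivatives of the program contain
a matrix product.

Fix an $(n,r)$-program of length $s$, with $n\ge6$ and $r<n/3$, and set
$h=\lfloor n/6\rfloor$. For a value $z$, let $z^{(l)}\in\F$ be its evaluation at
$(A,b_l)$. Its first and second partial derivatives with respect to the entries
of the matrix, evaluated at $(A,b_l)$, define a linear form $dz^{(l)}$ and a
bilinear form $d^2z^{(l)}$ on $\F^{n\times n}$. All the spaces below are over $\F$.

\begin{prop}\label{pr:hess}
If $z$ is available at time $t$, then $d^2z^{(l)}$ is a linear combination of the
forms
$$
du_e^{(l)}\otimes dv_e^{(l)},\qquad dv_e^{(l)}\otimes du_e^{(l)},\qquad
dv_e^{(l)}\otimes dv_e^{(l)},\qquad e\le t .
$$
\end{prop}

\begin{proof}
The second derivatives of the inputs vanish. Both $d^2(uv)$ and $d^2(u/v)$ are
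combinations of $d^2u$, $d^2v$, $du\otimes dv$, $dv\otimes du$ and $dv\otimes dv$.
\end{proof}

Let $\Y_l$ be the space of the linear forms
\begin{equation}\label{eq:Y}
E\mapsto\sum_{c=0}^{r-1}w_c^TEx_{l,c},\qquad w_c\in\F^n .
\end{equation}
Each $\Y_l$ has dimension $nr$, and their sum is direct. We write
$\Y_{<l}=\Y_1+\dots+\Y_{l-1}$. Let $\C_l\subset\Y_l$ be the span of the $n-r$ forms
$$
E\mapsto\sum_{j\in I_l}\frac{(P^{-1}EP)_{ij}}{\lambda_j-\lambda_i},
\qquad i\notin I_l .
$$
They express that a perturbation keeps the reachable dimension of $b_l$ equal to
$r$.

\begin{prop}\label{pr:der}
If $\C_1,\dots,\C_l$ vanish at $E'\in\F^{n\times n}$, there is a $\K$-derivation
$\partial$ of $\F$ such that $\partial A=E'$ and $\partial b_k=0$ for all $k\le l$.
\end{prop}

\begin{proof}
Define $\partial$ on the indeterminates by
$\partial\lambda_i=(P^{-1}E'P)_{ii}$ and $\partial P=PG$, where
$G_{ij}=(P^{-1}E'P)_{ij}/(\lambda_j-\lambda_i)$ for $i\ne j$. Then
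$\partial A=E'$, whatever the diagonal of $G$. The $i$th entry of
$P^{-1}\partial b_k$ is $\sum_{j\in I_k}G_{ij}$. For $i\notin I_k$ it vanishes by
hypothesis, and for $i\in I_k$ we choose $G_{ii}$ to cancel it.
\end{proof}

For such a derivation and for $k\le l$, the chain rule gives
$\partial z^{(k)}=dz^{(k)}(E')$. Applying $\partial$ to the coefficients of
$dz^{(k)}$ gives $d^2z^{(k)}(\cdot,E')$. We also have
\begin{equation}\label{eq:rec}
\partial x_{k,0}=0,\qquad \partial x_{k,c+1}=A\,\partial x_{k,c}+E'x_{k,c}.
\end{equation}

We now measure what a space $\Z$ of linear forms knows about the iterates of
$b_l$. For a subspace $R\subset\Y_l$ and $0\le c<r$, let $R[c]\subset\F^n$ be the
set of the vectors $w_c$ in those forms (\ref{eq:Y}) of $R$ for which
$w_{c+1}=\dots=w_{r-1}=0$. Then $\sum_c\dim R[c]=\dim R$.

\begin{defi}
Let $R_l(\Z)=\Y_l\cap(\Z+\Y_{<l})$. An index $c$ is known to $\Z$ for $b_l$ if
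$$\dim\,(R_l(\Z)+\C_l)[c]>2n/3.$$
The number of these indices is denoted by $N_l(\Z)$.
\end{defi}

\begin{prop}\label{pr:dual}
Let $E'$ range over the matrices at which $\Z+\Y_{<l}+\C_l$ vanishes and such that
$E'x_{l,c'}=0$ for all $c'<c$. Then the vectors $E'x_{l,c}$ form a space of
dimension $n-\dim\,(R_l(\Z)+\C_l)[c]$.

If $\Z$ contains $dz^{(l)}$ for every output $z$, then $N_l(\Z)=r$.
\end{prop}

\begin{proof}
A vector $w$ is orthogonal to all these $E'x_{l,c}$ if and only if
$\Z+\Y_{<l}+\C_l$ contains a form $E\mapsto w^TEx_{l,c}+\sum_{c'<c}w_{c'}^TEx_{l,c'}$.
Since $\C_l\subset\Y_l$, we have $\Y_l\cap(\Z+\Y_{<l}+\C_l)=R_l(\Z)+\C_l$. So the
condition is $w\in(R_l(\Z)+\C_l)[c]$, and the first claim follows.

For the second, take such an $E'$. Property \ref{pr:der} applies, because
$\C_k\subset\Y_{<l}$ for $k<l$. The derivation vanishes on the output basis of
$V_l$, so it maps $V_l$ into $V_l$. By (\ref{eq:rec}), $E'x_{l,c}\in V_l$. Hence
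$\dim\,(R_l(\Z)+\C_l)[c]\ge n-r>2n/3$ for every $c$.
\end{proof}

The product that we shall find is restricted to subspaces that we do not control.
The next property shows that this does not make it much cheaper.

\begin{prop}\label{pr:borel}
Let $L\subset\F^{n\times n}$ have codimension at most $n^2/36$, and let
$W_i,\Delta_i\subset\F^n$, for $1\le i\le M$, have dimension $2h$. The trilinear
form
$$
\sum_{i=1}^Mw_i^TE\,\delta_i\qquad\text{on}\qquad
\Big(\bigoplus_iW_i\Big)\times L\times\Big(\bigoplus_i\Delta_i\Big)
$$
has border rank at least $\BR\langle h,h,M\rangle$ over the algebraic closure of
$\F$.
\end{prop}

\begin{proof}
Let $\rho$ be this border rank. The tuples of subspaces of the same dimensions
whose form has border rank at most $\rho$ make up a nonempty closed subset of a
product of Grassmannians. This subset is stable under
$(w,E,\delta)\mapsto(g^{-T}w,\,gEf^{-1},\,f\delta)$ for invertible $g$ and $f$.
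Take $g$ lower triangular and $f$ upper triangular. A connected solvable group
acting on a nonempty projective variety has a fixed point \cite[\S10]{Bor}, so we
may assume that our tuple is fixed.

Then $W_i=\Delta_i=\text{Span}(e_1,\dots,e_{2h})$ for all $i$. The space $L$ is
spanned by matrices $e_je_k^T$, and if it contains $e_je_k^T$, it contains
$e_{j'}e_{k'}^T$ for all $j'\ge j$ and $k'\ge k$. Its codimension is less than
$(h+1)^2$, so it contains $e_{h+1}e_{h+1}^T$. The restriction of the form to the
coordinates $h+1,\dots,2h$ is therefore $\langle h,h,M\rangle$.
\end{proof}

We can now carry out the idea given at the start of the section. Below, $\Z_l$
stands for the computed values and $\Z'_l$ for the earlier ones.

\begin{prop}\label{pr:extract}
Let $q\le n/r$. Let $S_1\subset\dots\subset S_q$ be finite sets, where $S_l$
consists of pairs $(z,k)$ with $z$ a value and $k\le l$. Let $\Z_l$ be spanned by
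the $dz^{(k)}$ with $(z,k)\in S_l$, and let $\Z'_l$ be any space of linear forms.
Let $L\subset\F^{n\times n}$ have codimension at most $n^2/36$. Assume that:
\begin{enumerate}
\item[(i)] $\Z_l$ and $\Y_l$ vanish on $L$ for all $l\le q$;
\item[(ii)] there are bilinear forms $Q_{z,k}$, all in the span of the same $3s$
products of two linear forms, such that $d^2z^{(k)}(E,E')=Q_{z,k}(E,E')$ whenever
$(z,k)\in S_l$, $E\in L$, and $\Z'_l$ vanishes at $E'$.
\end{enumerate}
Then $\BR\langle h,h,M\rangle\le3s$ for every positive integer
$M\le\sum_{l\le q}\big(N_l(\Z_l)-N_l(\Z'_l)-3\big)$.
\end{prop}

\begin{proof}
Call a pair $(l,c)$, with $1\le c<r$, \emph{critical} if
$\dim R_l(\Z_l)[c]\ge n/3$ and if $c-1$ is not known to $\Z'_l$ for $b_l$. Fix $l$
and consider the $N_l(\Z_l)$ indices $c$ known to $\Z_l$. At most one is zero, and
at most $N_l(\Z'_l)$ have $c-1$ known to $\Z'_l$. At most two have
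$\dim R_l(\Z_l)[c]<n/3$: adding $\C_l$ raises each such dimension by more than
$n/3$, and raises their sum by less than $n$. So there are at least $M$ critical
pairs. Choose $M$ of them, $\alpha_1<\dots<\alpha_M$, in lexicographic order.

Let $\alpha_i=(l,c)$. Take $W_i\subset R_l(\Z_l)[c]$ of dimension $2h$. For
$w\in W_i$ we can choose, linearly in $w$, a relation valid for all $E$:
\begin{equation}\label{eq:rel}
\sum_{(z,k)\in S_l}\gamma^i_{z,k}(w)\,dz^{(k)}(E)
=w^TEx_{\alpha_i}+\sum_{\beta<\alpha_i}w_\beta^TEx_\beta ,
\end{equation}
where $\beta$ ranges over all the smaller pairs, critical or not.

By property \ref{pr:dual}, applied to $\Z'_l$ and $c-1$, there are a space
$\Delta_i$ of dimension $2h$ and a linear map $\delta\mapsto E'_i(\delta)$ on
$\Delta_i$ such that $\Z'_l+\Y_{<l}+\C_l$ vanishes at $E'_i(\delta)$, and
$$
E'_i(\delta)\,x_{l,c'}=0\quad(c'<c-1),\qquad E'_i(\delta)\,x_{l,c-1}=\delta .
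$$
By (\ref{eq:rec}), the derivation that property \ref{pr:der} attaches to
$E'_i(\delta)$ satisfies $\partial x_{\alpha_i}=\delta$, and $\partial x_\beta=0$
for $\beta<\alpha_i$.

Now let $i\le j$, $w\in W_i$ and $\delta\in\Delta_j$. Apply the derivation attached
to $E'_j(\delta)$ to the $n^2$ coefficients of (\ref{eq:rel}), then evaluate at
$E\in L$. The terms containing $\partial\gamma$, $\partial w$ or $\partial w_\beta$
vanish by (i). With (ii) and the inclusions between the $S_l$, there remains
\begin{equation}\label{eq:tri}
\sum_{z,k}\gamma^i_{z,k}(w)\,Q_{z,k}\big(E,E'_j(\delta)\big)=
\begin{cases}w^TE\,\delta&\text{if }i=j,\\ 0&\text{if }i<j.\end{cases}
\end{equation}
Consider the trilinear form in $(w_i)_i$, $E\in L$ and $(\delta_j)_j$ given by
$$
\sum_{z,k}\Big(\sum_i\varepsilon^{i}\gamma^i_{z,k}(w_i)\Big)\,
Q_{z,k}\Big(E,\sum_j\varepsilon^{-j}E'_j(\delta_j)\Big).
$$
For $\varepsilon\ne0$ it has rank at most $3s$, by (ii). By (\ref{eq:tri}) it is a
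polynomial in $\varepsilon$, with constant term $\sum_iw_i^TE\delta_i$. This last
form thus has border rank at most $3s$, and property \ref{pr:borel} concludes.
\end{proof}

\section{Lower bounds for the Kalman form}\label{sec:main}

Treating the whole program as one step gives a bound for every width.

\begin{theo}\label{th:any}
If $5\le r\le n/72$, every $(n,r)$-program has length at least
$\frac13\BR\langle\lfloor n/6\rfloor,\lfloor n/6\rfloor,r-4\rangle$. In particular,
every computation tree for the Kalman form of single-input systems of order $n$
performs $\Omega(n^\omega)$ multiplications and divisions in the worst case.
\end{theo}

\begin{proof}
Apply property \ref{pr:extract} with $q=1$ and $\Z'_1=0$. Let $S_1$ consist of the
pairs $(z,1)$ with $z$ an output, and let $L$ be the common kernel of $\Z_1+\Y_1$.
Its codimension is at most $2nr\le n^2/36$. Condition (ii) is property
\ref{pr:hess}. We have $N_1(\Z_1)=r$ by property \ref{pr:dual}, and $N_1(0)\le1$
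since $\dim\C_1<n$. So $M=r-4$ is allowed. For the last claim, take
$r=\lfloor n/72\rfloor$ and use property \ref{pr:tree} and (\ref{eq:bini}).
\end{proof}

For $r\le n^{0.17}$ this bound is only $n^{2+o(1)}$. To go beyond it, we run the
program on many vectors $b_l$ with the same matrix $A$. If the program is much
shorter than $rn^2$, some short phase obtains several iterates at once. If the
width is small, the same $3s$ products account for this in all the runs, and they
must perform a much larger matrix product. This gives our main result, in which
the term $n^2$ is the cost of reading the input.

\begin{theo}\label{th:main}
Let $\theta=3(\omega-2)/(\omega+3)$. There is an absolute constant $c_0>0$ such that
every $(n,r)$-program of length $s$ and of width $D=\mu nr\le n^2/144$ satisfies
$$
s+n^2\ \ge\ c_0\,n^2\min\Big(r,\ \frac{n^\theta}{\sqrt\mu}\Big).
$$
\end{theo}

\begin{proof}
Note that $\mu\ge1$ and $n\ge144r$. Set
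$$
\sigma=s+n^2,\qquad q=\Big\lfloor\frac{n^2}{144D}\Big\rfloor,\qquad
t=\Big\lfloor\frac{n^2}{144}\Big\rfloor,\qquad p=\lfloor s/t\rfloor+1 .
$$
Then $n/(288\mu)\le qr\le n/144$ and $p\le288\,\sigma/n^2$. If $p>r/12$, we get
$\sigma>rn^2/3456$ and we are done. So assume $p\le r/12$, which implies $r\ge12$.

For $1\le\tau\le p$, phase $\tau$ consists of the operations $e$ with
$(\tau-1)t<e\le\tau t$. For $l\le q$, let $S_{l,0}$ be the set of the pairs $(z,k)$
with $z$ marked and $k<l$. For $\tau\ge1$, let $S_{l,\tau}$ also contain the pairs
$(z,l)$ with $z$ marked and available at the end of phase $\tau$. Let $\Z_{l,\tau}$
be spanned by the corresponding forms $dz^{(k)}$.

\medskip\noindent\emph{Few iterates are known at the start of a run.}
The space $U=\Z_{l,0}+\Y_{<l}$ has dimension at most $2qD\le n^2/72$. For
$l\le j\le n/r$, let the automorphism of $\F$ that exchanges $I_l$ and $I_j$ act on
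the coefficients of the linear forms. It preserves dimensions, preserves $U$, and
maps $\Y_l$ onto $\Y_j$. So the spaces $U\cap\Y_j$ all have the same dimension.
Their sum is direct, and there are at least $n/r-q\ge n/(2r)$ of them. Hence
$R_l(\Z_{l,0})=U\cap\Y_l$ has dimension at most $nr/36$, and
$$
N_l(\Z_{l,0})\le\frac{nr/36+n}{2n/3}=\frac r{24}+\frac32 .
$$

\noindent\emph{Some phase obtains many iterates.}
The outputs are marked, so $N_l(\Z_{l,p})=r$ by property \ref{pr:dual}. Therefore
$$
\sum_{\tau=1}^p\sum_{l=1}^q\big(N_l(\Z_{l,\tau})-N_l(\Z_{l,\tau-1})-3\big)
\ \ge\ q\Big(r-\frac r{24}-\frac32-3p\Big)\ \ge\ \frac{qr}2 .
$$
Fix a phase $\tau$ for which the inner sum $M$ is at least $qr/(2p)$. Then
$M=\Omega(n^3/(\mu\sigma))$.

\medskip\noindent\emph{The runs share their second derivatives.}
We apply property \ref{pr:extract} with $S_l=S_{l,\tau}$ and $\Z'_l=\Z_{l,\tau-1}$.
Let $a_e$ and $a'_e$ be the functions of the matrix that definition
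\ref{def:width} attaches to $u_e$ and $v_e$. They are defined at $A$, whose entries
are algebraically independent over $\K$. Their differentials $da_e$ and $da'_e$ at
$A$ do not depend on the run. By the chain rule there are scalars
$\kappa_{e,k},\kappa'_{e,k}\in\F$ such that
\begin{equation}\label{eq:cong}
du_e^{(k)}\equiv\kappa_{e,k}\,da_e,\qquad dv_e^{(k)}\equiv\kappa'_{e,k}\,da'_e
\end{equation}
modulo the forms $dz^{(k)}$ with $z$ marked and available at time $e-1$.

Let $L$ be the common kernel of the $dz^{(k)}$ with $z$ marked and $k\le q$, of
$\Y_1,\dots,\Y_q$, and of the $da_e$ and $da'_e$ with $e$ in phase $\tau$. Its
codimension is at most $2qD+2t\le n^2/36$, and (i) holds.

For a marked value $z$, expand $d^2z^{(k)}$ by property \ref{pr:hess}, at the first
time when $z$ is available. Define $Q_{z,k}$ by replacing $du_e^{(k)}$ and
$dv_e^{(k)}$ in this expansion by the right-hand sides of (\ref{eq:cong}). All the
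$Q_{z,k}$ lie in the span of the $3s$ forms $da_e\otimes da'_e$,
$da'_e\otimes da_e$ and $da'_e\otimes da'_e$.

To check (ii), let $(z,k)\in S_{l,\tau}$ and $E\in L$, and let $\Z_{l,\tau-1}$ vanish
at $E'$. Both sides of (\ref{eq:cong}) agree at $E$. Take an operation $e$ that
occurs in the expansion. If $k<l$, or if $e$ precedes phase $\tau$, both sides also
agree at $E'$. Otherwise $e$ belongs to phase $\tau$, and both sides vanish at $E$.
In every case the replacement leaves the terms of $e$ unchanged at $(E,E')$.

\medskip
Property \ref{pr:extract} and (\ref{eq:bini}) now give
$$
3\sigma\ \ge\ (h^2M)^{\omega/3}\ =\ \Omega\big((n^5/(\mu\sigma))^{\omega/3}\big).
$$
Thus $\sigma=\Omega\big(n^{5\omega/(\omega+3)}\mu^{-\omega/(\omega+3)}\big)$. Since
$5\omega/(\omega+3)=2+\theta$ and $\omega/(\omega+3)\le1/2$, the theorem follows.
\end{proof}

\begin{cor}\label{cor:rank}
Assume $\omega>2$. For $r\le n^\theta$, the $(n,r)$-programs of width $\GO(nr)$
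satisfy $s+n^2=\Omega(rn^2)$. For every $\varepsilon>0$, it is impossible to have,
for all $r$, $(n,r)$-programs of width $rn^{1+o(1)}$ and length
$n^{2+o(1)}r^{1-\varepsilon}$. In particular the cost $\GO(n^2r^{\omega-2})$ cannot be
reached with this width.
\end{cor}

\begin{proof}
We have $0<\theta\le1/2$, so the condition $D\le n^2/144$ holds for $r\le n^\theta$ and
large $n$. The first claim is then theorem \ref{th:main} with $\mu=\GO(1)$. For the
second, take $r=\lfloor n^\theta\rfloor$ and $\mu=n^{o(1)}$, which gives
$s\ge n^{2-o(1)}r$. The last claim follows from $\omega<3$.
\end{proof}

Two questions remain open. We do not prove the bound $\Omega(rn^2)$ without a
restriction on the width. And for width $\GO(nr)$ we prove it up to $r=n^\theta$,
whereas the two upper bounds only meet at $r=n^{\omega-2}$. Section \ref{sec:ring}
reaches this threshold in another model.

\section{Back to the algorithms}\label{sec:algos}

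We now check that theorem \ref{th:main} applies to the algorithms of \cite{PRV}.
Then we look at the way they generate their iterates, for which the constant
hidden in the $\Omega()$ can be determined.

\subsection{The width of Keller-Gehrig's algorithm and of \texttt{Kalman-LUK}}

It is enough to consider the part of each algorithm that produces the compressed
Krylov matrix $[b|Ab|\dots|A^{r-1}b]$. Both algorithms compute at most $2r$ iterates
before they detect a dependency. Mark the entries of these iterates. There are
three kinds of operations.
\begin{itemize}
\item In the squarings of $A$, the operands are functions of the matrix alone.
\item In the product of a power of $A$ by one or several iterates, done by any
bilinear algorithm, an operand is either a function of the matrix alone or a
linear form in marked values.
\item In the eliminations, an operand is a rational function of the iterates
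already computed, and the divisions are by nonzero pivots.
\end{itemize}
Both algorithms thus have width at most $2nr$. If $\omega>2$, corollary
\ref{cor:rank} shows that \texttt{Kalman-LUK} is optimal up to a constant factor,
among the algorithms of width $\GO(nr)$, for $r\le n^\theta$. If $\omega=2$,
Keller-Gehrig's algorithm costs $n^{2+o(1)}$ with the same width, so the second
claim of the corollary does need the hypothesis $\omega>2$.

\subsection{An exact count for non-commutative programs}\label{sec:ring}

The iterates themselves are generated without divisions and without
commutativity. This suggests the following model, a variant of the homogeneous
non-commutative circuits studied for instance in \cite{CH}.

\begin{defi}
A ring program computes in the free algebra over $\K$ on the $a_{ij}$ and the $b_i$.
It starts from the matrix values $1$ and $a_{ij}$ and from the vector values $b_i$.
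It may form linear combinations of values of the same kind, for free. It may
multiply a value on the left by a matrix value, and the product has the kind of
the right factor.

The formal degree is $1$ for $a_{ij}$, and $0$ for $1$ and $b_i$. For a combination
it is the maximum of the degrees, and for a product it is their sum.
\end{defi}

Any sequence of products $A^i\cdot A^j$ and $A^i\cdot(A^jb)$, done by bilinear
algorithms, gives $A^kb$ with formal degree $k$. So does Keller-Gehrig's doubling
scheme for its last iterate.

\begin{theo}\label{th:ring}
Let $k\ge2$. A ring program that computes the entries of $A^kb$ with formal degree
$k$ performs at least $\min(kn^2,\ n^\omega/2)$ products.
\end{theo}

\begin{proof}
Replace each value by its homogeneous component whose degree in the $a_{ij}$ is the
formal degree. This only removes terms from the linear combinations, so we may
assume that all values are homogeneous. Matrix values of degree $0$ are constants,
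and we treat products by them as linear operations. Let $s_0$ be the number of
products of two matrix values. For $1\le j\le k$, let $s_j$ be the number of
products of a linear form in the $a_{ij}$ by a vector value of degree $j-1$. We
claim that
\begin{equation}\label{eq:trade}
s_j\ \ge\ n^2-2s_0/n^{\omega-2}\qquad(1\le j\le k).
\end{equation}
This is enough. Let $y=2s_0/n^\omega$. If $y\ge1$, then $s_0\ge n^\omega/2$. Otherwise
the number of products is at least $y\,n^\omega/2+(1-y)\,kn^2$.

Fix $j$. Let $L\subset\K^{n\times n}$ be the common kernel of the $s_j$ linear forms,
so that $\dim L\ge n^2-s_j$. Take three matrices with commuting entries: $X$ and $Z$
generic, and $Y$ generic in $L$. Define $A_1,\dots,A_k$ by $A_{j+1}=X$, $A_j=Y$,
$A_{j-1}=Z$ and $A_i=Id$ otherwise; $X$ is absent if $j=k$, and $Z$ if $j=1$.

Let $w$ be a matrix value of degree $d\ge1$, and $J\subset[1,k]$ an interval of $d$
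integers. Define $w[J]$ by reading the letters of each monomial, from left to
right, in the matrices $A_i$ for $i$ decreasing in $J$. This is linear in $w$, and
$(uv)[J]=u[J']\,v[J'']$, where $J'$ and $J''$ are the upper and lower parts of $J$.
A vector value of degree $d\le k$ is evaluated in the same way on $[1,d]$, with the
$b_i$ kept as commuting variables.

For each product $uv$ of two matrix values, consider the polynomials $(uv)[J]$ in
which one factor has degree $1$ and is read at position $j$. There are at most two
of them. Each is a linear form in $Y$ times a linear form in $X$ or in $Z$. Let
$\mathfrak a$ be the ideal generated by these at most $2s_0$ polynomials.

If $w$ is a matrix value of degree at least $2$ and $j\in J$, then
$w[J]\in\mathfrak a$. Indeed, in a product, the factor that reads position $j$
either has degree $1$, which gives a generator, or has degree at least $2$, and we
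use induction.

Every vector value of degree between $j$ and $k$ also evaluates into $\mathfrak a$.
Consider a product $wz$ of such a degree. If $\deg z\ge j$, we use induction.
Otherwise $w$ reads position $j$. Then either $\deg w\ge2$, which is the previous
case, or $w$ is one of the $s_j$ linear forms, and it vanishes on $L$.

Apply this to the outputs, and let $b$ run through the unit vectors. For $1<j<k$,
the entries of $XYZ$ lie in $\mathfrak a$. By comparing degrees in $X$, $Y$ and $Z$,
we see that $\text{tr}(XYZ)$ is a sum of generators, each multiplied by a linear
form in the remaining matrix. For $j=1$ or $j=k$, the entries of $XY$ or of $YZ$ are
linear combinations of the generators. In all cases the trilinear form
$\text{tr}(XYZ)$, with $Y\in L$, has rank at most $2s_0$.

As in the proof of property \ref{pr:borel}, we may pass to the algebraic closure
and replace $L$ by a space of the same dimension spanned by matrices $e_ie_{i'}^T$,
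while keeping the border rank at most $2s_0$. The form is then a partial matrix
product, that is, a product of matrices with prescribed zero entries. It has
$f=n\dim L$ nonzero terms. By Sch\"onhage's theorem on partial matrix multiplication
\cite{Sch}, such a product has border rank at least $f^{\omega/3}$. Hence
$$
2s_0\ \ge\ n^\omega\Big(\frac{\dim L}{n^2}\Big)^{\omega/3}\ \ge\ n^{\omega-2}\dim L,
$$
which proves (\ref{eq:trade}).
\end{proof}

In this model the plain iteration, with its $kn^2$ products, is exactly optimal for
$k\le n^{\omega-2}/2$. For larger $k\le n$, repeated squaring is optimal up to a
factor $n^{o(1)}$. So for every $k\le n$, one of the two methods used in \cite{PRV}
has the best possible exponent.

\end{document}
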